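\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\p}{{\rm p}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\dd}{\dd t}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\tilde r}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\hE}{\hat E}
\newcommand{\R}{\mathbb R}

\title{How Smooth Can Underway Docking Be?\\ An Obstruction to Arrival from Astern by Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ship without sway actuation can dock to a moving leader exponentially, with a prescribed direction of arrival, by a polar feedback that is discontinuous at the docked state. We ask how much of this singularity is necessary, for equal hulls and static feedback. When the leader's motion and the feedback are constant or jointly periodic in time, there is an obstruction. If the Jacobian of the feedback has the modulus of continuity $o(|\ln s|^{-6})$, at most half of the small initial errors dock exponentially from astern with a heading error of the order of the range. The exponent, which is the number of states, is exact. On a steady straight course at which yaw couples into sway, a $C^1$ law with the modulus $O(|\ln s|^{-6})$ docks in this way from every nonzero initial error. A $C^{1,\alpha}$ law exceeds one half only by crabbing: its heading error is then of order at best $1/(1+\alpha)$ in the range. We attain this order locally when a scalar heading equation is regular and exponentially stable. For a maneuvering leader whose zero-sideslip point keeps moving forward, we give a globally $\kappa$-exponentially stabilizing, locally Lipschitz law with the arrival orders of the polar design from almost every initial error.
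\end{abstract}

\section{Introduction}

\citet{dock} dock an underactuated surface vessel to a leader under way. The six errors converge exponentially, and the follower's zero-sideslip point arrives from astern. Their feedback is static, is built on polar angles divided by powers of the range, and has no limit at the docked state. In this paper we determine how much of this singularity belongs to the problem.

\paragraph{Regularity of a docking law.}
In parking, a singularity is forced by the condition of \citet{brockett}. Even with time-varying feedback, exponential parking of a driftless nonholonomic vehicle needs a law that is not Lipschitz \citep{mm}. Neither result applies behind a moving leader, which smooth laws can track. \citet{dock} show in simulation that one such law reaches the leader from the side. This leaves open whether a better smooth law would come from astern.

\paragraph{What is asked of the law.}
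We consider four properties:
(D1) the errors converge exponentially;
(D2) the follower arrives from astern;
(D3) the arrival is parallel, that is, the heading error is of the order of the range; and
(D4) the feedback is static, at least locally Lipschitz in the Cartesian errors, and makes the docked state stable.

\paragraph{Cartesian tracking: convergence without (D2).}
The tracking laws of \citet{jn} for unicycles, and of \citet{pn}, \citet{djp} and \citet{lefeber} for ships, do not prescribe a direction of arrival. \citet{bl} obtain a direction by moving a virtual target, which gives the controller memory.

\paragraph{Polar docking and pursuit: (D2) without (D4).}
The design of \citet{dock} achieves (D1)--(D3) at the zero-sideslip points of \citet{pos}. Its estimate is in a normalized error, which is large for a follower that is close to the leader but not astern of it. The pursuit law of \citet{wk} is also polar, and ends in capture at nonzero relative speed.

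\paragraph{One-sided convergence.}
Nonovershooting control \citep{kb,pk} keeps an output on the side of its target on which it starts, whereas (D2) must also bring around a follower that starts ahead. In the theory of differential equations it is classical that a smooth sink inherits the odd symmetry of its linearization \citep{hartman60}, and that logarithmic perturbations can change the directions of approach to a planar node \citep{lonn,hartman}. The classroom example $\dot r=-r$, $\dot\varphi=\sin\varphi/\ln r$ has all orbits but one arriving from one side \citep{umd}. These facts concern the whole state. Docking prescribes the direction of two states out of six, and the other four can break the symmetry.

\paragraph{Gap.}
To our knowledge, it has not been asked whether (D1)--(D4) are compatible, or with how many derivatives.

\paragraph{Contributions.}
The two hulls are equal throughout, and the inputs are the surge force and the yaw moment.
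\begin{itemize}
\item \emph{An obstruction.} Let the leader's motion and the law be constant or jointly periodic. If the Jacobian of the law has the modulus $o(|\ln s|^{-6})$, then (D1)--(D3) hold for at most half of the small initial errors (Theorem~\ref{thm:obs}).

\item \emph{What smooth feedback can do.} In the same setting, a $C^{1,\alpha}$ law docks from astern with a heading error $O(\rho^\gamma)$, where $\rho$ is the range and $\gamma>1/(1+\alpha)$, from at most half of the small errors. If the heading of a follower held on the leader obeys a regular, exponentially stable linearized equation, a local law attains $\gamma=1/(1+\alpha)$ from almost every small error (Theorem~\ref{thm:crab}). It uses the sideslip, and no such law exists for the unicycle.

\item \emph{The polar arrival orders without the singularity.} For a maneuvering leader whose zero-sideslip point keeps moving forward, a locally Lipschitz law is globally $\kappa$-exponentially stabilizing in the Cartesian errors. From almost every initial error, the normalized bearing and heading errors of \citet{dock} converge exponentially (Theorem~\ref{thm:lip}).

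\item \emph{The exact threshold.} On a steady straight course at which yaw couples into sway, a $C^1$ law with the modulus $O(|\ln s|^{-6})$ achieves (D1)--(D4) from every nonzero initial error. For the leader of Theorem~\ref{thm:lip}, a $C^1$ law achieves them at the zero-sideslip points whenever these start apart (Theorem~\ref{thm:c1}).
\end{itemize}

\subsection*{Nomenclature}

\begin{tabular}{@{}ll}
${\rm p},\ {\rm e},\ a$ & Subscripts of the follower, the leader and the zero-sideslip points.\\
$u,\ v,\ r$ & Surge speed, sway speed, yaw rate; $\tu=u_\p-u_\e$, and likewise $\tv$, $\tr$.\\
$q=x+iy=-\rho e^{i\delta}$ & Follower's pivot point in the leader's frame; range $\rho$, bearing $\delta$.\\
$\theta,\ E$ & Heading error, taken in $\R$; error state $E=(x,y,\theta,\tu,\tv,\tr)$.\\
$w,\ \kappa_\e$ & Speed of the leader's zero-sideslip point; $\kappa_\e=r_\e/w$.\\
$x^+,\ C$ & $\max\{x,0\}$; a positive constant that may change between lines.
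\end{tabular}

\section{Error model and Cartesian laws}

Each vessel has the sway equation $\dot v=Y_0v+X(u)r$, with $X(u)=X_0+X_1u$, $X_1<0$ and $Y_0<0$. In Cartesian errors, the model of \citet{dock} reads
\begin{subequations}\label{eq:model}
\begin{align}
\dot q&=(u_\p+iv_\p)e^{i\theta}-(u_\e+iv_\e)-ir_\e q,\qquad \dot\theta=\tr,\label{eq:q}\\
\dot{\tv}&=Y_0\tv+X_1\tu\,r_\p+X(u_\e)\tr,\label{eq:v}\\
\dot{\tu}&=\ttau_u,\qquad \dot{\tr}=\ttau_r .
\end{align}
\end{subequations}
Here $\ttau_u=\tau_u+f_u-\dot u_\e$ and $\ttau_r=\tau_r+f_r-\dot r_\e$, where $\tau_u,\tau_r$ are the inputs and $f_u,f_r$ the unforced accelerations. We measure regularity on $\ttau=(\ttau_u,\ttau_r)$. For smooth $f_u,f_r$, this is the regularity of the inputs.

The relative position of the zero-sideslip points \citep{pos} is
\begin{equation}\label{eq:qa}
q_a=x_a+iy_a=-\rho_ae^{i\delta_a}=q+\frac{(X(u_\p)-iv_\p)e^{i\theta}-(X(u_\e)-iv_\e)}{Y_0}.
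\end{equation}
Differentiation gives the unicycle equation
\begin{equation}\label{eq:uni}
\dot q_a=u_ae^{i\theta}-w-ir_\e q_a,\qquad
u_a=u_\p+\frac{v_\p r_\p+X_1\dot u_\p}{Y_0},\qquad
w=u_\e+\frac{v_\e r_\e+X_1\dot u_\e}{Y_0},
\end{equation}
in which $u_a$ is assigned by $\ttau_u$. Bearings are taken in $(-\pi,\pi]$.

\begin{assumption}\label{as:leader}
The signals $u_\e$ and $r_\e$ are bounded, together with their derivatives up to the orders three and two, respectively, of which the highest are piecewise continuous. Moreover, $\inf u_\e>0$ and $w\ge w_m>0$.
\end{assumption}

The assumption is in force throughout. It holds for the leader of \citet[Theorem~3]{dock}. A \emph{steady straight course} is one with constant $u_\e$ and $v_\e=r_\e=0$.

\begin{definition}[Cartesian law]
A Cartesian law is a function $\ttau(t,E)$, defined at least near $E=0$, piecewise continuous in $t$, locally Lipschitz in $E$ uniformly in $t$, with $\ttau(t,0)=0$. It is \emph{time-invariant} if $t$ enters only through $v_\e$ and the signals of Assumption~\ref{as:leader}. It is $C^1$ \emph{with modulus} $\omega$ if it is $C^1$ in $E$ and, for all $t$ and small $E$,
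\[
|\partial_E\ttau(t,E)-\partial_E\ttau(t,0)|\le\omega(|E|),
\]
with $\omega$ nondecreasing. It is $C^{1,\alpha}$, $0<\alpha\le1$, if $\omega(s)=Cs^\alpha$.
\end{definition}

The law of \citet{dock} is not Cartesian in this sense. As $\rho_a\to0$ at a fixed bearing, its speed command tends to $w\sqrt{1+[\sin\delta_a-\delta_a(1-\cos\delta_a)]^2}$, which depends on $\delta_a$.

\begin{definition}[Docking]
A solution \emph{docks from astern} if $E(t)\to0$ exponentially, $\rho(t)>0$ for large $t$, and $\delta(t)\to0$. It docks \emph{in parallel} if also $\theta=O(\rho)$. A property holds for \emph{at most half of the small errors} if the set $\mathcal S$ of initial errors whose solutions have it satisfies
\[
\limsup_{R\to0}\frac{\operatorname{vol}(\mathcal S\cap\{|E|\le R\})}{\operatorname{vol}\{|E|\le R\}}\le\frac12 .
\]
\end{definition}

The docked state is \emph{globally $\kappa$-exponentially stable} if there are $\kappa\in\mathcal K_\infty$ and $\nu>0$ with $|E(t)|\le\kappa(|E(t_0)|)e^{-\nu(t-t_0)}$ for all solutions and all $t\ge t_0\ge0$.

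\section{Obstruction to smooth docking (Theorem \ref{thm:obs})}

A unicycle that stays on a moving leader has the leader's heading. A ship need not, because it can crab. In the linearization of \eqref{eq:q}, $q\equiv0$ gives $\tu=v_\e\theta$ and $\tv=-u_\e\theta$. The linearization of \eqref{eq:v} then gives the \emph{crab equation}
\begin{equation}\label{eq:crab}
D(t)\,\dot\theta=-\bigl(\dot u_\e-Y_0u_\e+X_1v_\e r_\e\bigr)\theta,\qquad D=u_\e+X(u_\e).
\end{equation}
Where $D\ne0$, we write it as $\dot\theta=-\lambda(t)\theta$. It is the linearized heading equation of the virtual leader of \citet{dock}, for equal hulls and no offset.

\begin{theorem}[At most half from astern]\label{thm:obs}
Let $(u_\e,v_\e,r_\e)$ and a Cartesian law be constant in $t$, or periodic with a common period.
\begin{enumerate}
\item[(a)] If the law is $C^1$ with modulus $\omega(s)=o(|\ln s|^{-6})$ as $s\to0$, then at most half of the small errors dock from astern in parallel.
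\item[(b)] If the law is $C^{1,\alpha}$ and $\gamma>1/(1+\alpha)$, then at most half of the small errors dock from astern with $\theta=O(\rho^\gamma)$.
\item[(c)] If the law is $C^{1,\alpha}$ and no nonzero solution of \eqref{eq:crab} tends to zero, then at most half of the small errors dock from astern.
\end{enumerate}
\end{theorem}

Stability is not assumed. The proof, in Appendix~\ref{app:obs}, pairs the initial errors so that the partner of a solution from astern is ahead of the leader at arbitrarily late times.

\begin{remark}[Unicycles]
\rm The proof of (c) applies to the unicycle, whose linearization behind a moving leader has no nonzero solution with $q\equiv0$. Behind the periodically turning leader in Figure~1 of \citet{dock}, therefore, no gains in the law of \citet{jn}, and no other smooth static time-invariant law, dock more than half of the small errors from astern.
\end{remark}

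\section{Smooth docking by crabbing (Theorem \ref{thm:crab})}

Theorem~\ref{thm:obs} leaves one opening. The crab angle decays without appearing in the linearized position, and an even function of it has one sign. We let the follower stand off astern by such a function. With gains $c,K>0$, the law is defined by
\begin{equation}\label{eq:crablaw}
\bigl(\ddt+K\bigr)^2x=-c\,|\theta|^{1+\alpha},\qquad \bigl(\ddt+K\bigr)^3y=0,
\end{equation}
where the first equation is solved for $\ttau_u$ and the second for $\ttau_r$.

\begin{theorem}[Smooth docking from astern]\label{thm:crab}
Let $\inf|D|>0$, let \eqref{eq:crab} be uniformly exponentially stable, and let $0<\alpha\le1$ and $K>2\sup|\lambda|$. Then \eqref{eq:crablaw} defines, near $E=0$, a time-invariant $C^{1,\alpha}$ law, which is analytic in $E$ for $\alpha=1$. The docked state is locally exponentially stable. Almost every initial error in a neighborhood of zero docks from astern, with $\rho/|\theta|^{1+\alpha}$ eventually between two positive constants.
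\end{theorem}

Appendix~\ref{app:crab} contains the proof. The exponent in Theorem~\ref{thm:obs}(b) is thus attained. Theorems \ref{thm:obs}(c) and \ref{thm:crab} together give a criterion.

\begin{corollary}
Let $(u_\e,v_\e,r_\e)$ be constant or periodic, with $D(t)\neq0$ for all $t$. A $C^{1,\alpha}$ law of the same period that docks more than half of the small errors from astern exists if and only if the mean of $\lambda$ is positive. On a steady straight course the condition is $u_\e+X(u_\e)>0$.
\end{corollary}

\section{Lipschitz docking with the polar arrival orders (Theorem \ref{thm:lip})}\label{sec:lip}

We begin with a smooth global tracking law, in which speed and heading are derived from a commanded velocity, as in \citet{wk} and \citet{dock}. Let $G$ be a real $2\times2$ matrix with $G+G^\top<0$, acting on $\mathbb C=\R^2$. Let $\ell>0$ satisfy $\ell(\sup|r_\e|+|G|)\le w_m/2$. Let $\sigma$ be smooth, equal to one near zero, with $0<\sigma(q)\le\min\{1,\ell/|q|\}$. Set
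\begin{equation}\label{eq:V}
V=w+\sigma(q_a)\,(ir_\e q_a+Gq_a),\qquad s_1=w\,(\theta-\arg V),\qquad s_2=Ks_1+s_1',
\end{equation}
where $K>0$ and $s_1'$ is the derivative of $s_1$ along \eqref{eq:uni} with $u_a=|V|$. Since $\operatorname{Re}V\ge w_m/2$, these functions are smooth in $E$. The function $s_2$ is affine in $\tr$ with slope $w$. The inputs can therefore be chosen so that
\begin{equation}\label{eq:base}
u_a=|V|+\nu_1,\qquad \dot s_2=-Ks_2+\nu_2 ,
\end{equation}
and no derivative of $\nu_1$ or $\nu_2$ is needed for this.

The terms $\nu_1,\nu_2$ select the direction of arrival, and act only near the leader. Let
\[
\zeta=(y_a,s_1,s_2),\qquad \xi=(x_a,\zeta),
\]
and let $\chi(\xi)\in[0,1]$ be smooth, equal to one for $|\xi|\le R$ and to zero for $|\xi|\ge2R$.

\begin{theorem}[Global Lipschitz docking]\label{thm:lip}
Let $K>2k>0$, and apply \eqref{eq:V}, \eqref{eq:base} with
\begin{equation}\label{eq:liplaw}
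G=\operatorname{diag}(-k,-K),\qquad \nu_1=-\chi(\xi)\bigl(2Kx_a^++\varepsilon|\zeta|\bigr),\qquad \nu_2=0 .
\end{equation}
For $\varepsilon>0$ small enough, and then $R>0$ small enough, this is a time-invariant Cartesian law on $\R^6$ under which the docked state is globally $\kappa$-exponentially stable. For all initial errors in an open set of full measure, $e^{kt}\rho_a(t)$ has a positive limit and
\begin{equation}\label{eq:orders}
\frac{\delta_a}{\rho_a}\to0,\qquad \frac{\theta+\rho_a\kappa_\e}{\rho_a^2}-\frac{k\,\kappa_\e}{w}\to0,
\end{equation}
both exponentially. On a steady straight course, with $k<\mu=\min\{Y_0/X_1,-Y_0\}$, the hull docks from astern in parallel from the same initial errors.
\end{theorem}

See Appendix~\ref{app:lip} for the proof. The quantities in \eqref{eq:orders} are, near the leader, the normalized errors $\bar\delta$ and $\bar\theta-\bar\theta^*$ of \citet{dock}. The law obtains them with no division by the range. It slows down in proportion to the lateral error $\zeta$, and slows down further when ahead. Ahead of the leader, the longitudinal error then decays faster than the lateral error, which pushes the follower astern. Astern, it decays more slowly and sets the direction of arrival.

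\section{Differentiable docking at the threshold (Theorem \ref{thm:c1})}

The corner in \eqref{eq:liplaw} can be removed. We place the eigenvalues in a single Jordan block, where the direction of arrival is most sensitive to perturbation, and add the $C^1$ function
\begin{equation}\label{eq:g}
g_n(x)=\frac{c\,x}{|\ln x|^n}\quad(0<x<1),\qquad g_n(x)=0\quad(x\le0).
\end{equation}

\begin{theorem}[Global $C^1$ docking]\label{thm:c1}
\leavevmode
\begin{enumerate}
\item[(a)] On a steady straight course with $X(u_\e)\ne0$, there is a time-invariant law on $\R^6$, $C^1$ with modulus $O(|\ln s|^{-6})$, under which the docked state is globally $\kappa$-exponentially stable and every nonzero initial error docks from astern in parallel.
\item[(b)] For any leader of Assumption~\ref{as:leader}, apply \eqref{eq:V}, \eqref{eq:base} with
\[
G=\begin{pmatrix}-k&k\\0&-k\end{pmatrix},\qquad K=k>0,\qquad\nu_1=0,\qquad\nu_2=-\chi(\xi)\,g_4(x_a)/k .
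\]
For $c$ large enough, and then $R$ small enough, this law is $C^1$ in $E$, the docked state is globally $\kappa$-exponentially stable, and every solution with $\rho_a(0)>0$ has $\rho_a>0$ eventually, $\delta_a\to0$ and $\theta=O(\rho_a)$.
\end{enumerate}
\end{theorem}

The law of (a) is constructed in Appendix~\ref{app:c1}. It shows that $o$ cannot be replaced by $O$ in Theorem~\ref{thm:obs}(a). For both laws the proof gives only the rate $1/t$ for the bearing, so Theorem~\ref{thm:lip} is the design to use when the bearing has to settle quickly.

\section{Conclusions}

A moving leader removes the obstruction to smooth stabilization. A prescribed direction of arrival brings in another, milder one. For static feedback behind a steady or periodic leader, exponential parallel docking from astern is obstructed when the Jacobian has the modulus $o(|\ln s|^{-6})$, and this threshold is exact. Beyond it, a ship can still come from astern by crabbing, if its crab angle is stable.

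\paragraph{Origin of the tools.}
The zero-sideslip point and the energy of the speed errors are from \citet{pos}, and the commanded velocity is from \citet{wk} and \citet{dock}. The pairing of initial errors rests on classical asymptotic integration \citep{hartman}. In the H\"older case, the map $H$ of Appendix~\ref{app:obs} gives a linearizing factor of the kind studied by \citet{kr}. The function \eqref{eq:g} is a one-sided, higher-order use of the oscillation threshold of \citet{kneser}, whose planar counterpart is in \citet{lonn}. The joining of a local and a global law follows the idea of \citet{ap}.

\paragraph{Limitations.}
Theorem~\ref{thm:obs} counts initial errors near the docked state. It does not cover aperiodic leaders or laws, controllers with memory, or convergence slower than exponential. Our arrival statements are asymptotic. Unlike those of \citet{dock}, they do not bound the transient of the bearing or exclude a passage through zero range before the final approach. Offsets and different hulls are not treated.

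\appendix

\section{Proof of Theorem \ref{thm:obs}}\label{app:obs}

\subsection{Pairing of the initial errors}

We first note that the pose cannot be negligible against the velocities.

\begin{lemma}\label{lem:pose}
Under a Cartesian law, every nonzero solution with $E\to0$ has $\limsup_{t\to\infty}(\rho+|\theta|)/|E|>0$.
\end{lemma}

\begin{proof}
Let $P=(q,\theta)$. For large $t$, \eqref{eq:model} gives $|E|\le C(|P|+|\dot P|)$, $|\ddot P|\le C|E|$, and $|E(s)|\le C|E(t)|$ for $|s-t|\le1$. By Taylor's formula, for $0<h\le1$,
\[
|\dot P(t)|\le\bigl(|P(t)|+|P(t+h)|\bigr)/h+Ch|E(t)| .
\]
With a small fixed $h$, this yields $|E(t)|\le C(|P(t)|+|P(t+h)|)$, which excludes $P=o(|E|)$.
\end{proof}

By Floquet's theorem there is a real, invertible, periodic $L(t)$, with $L(0)=I$, such that $\hE=L^{-1}E$ obeys
\begin{equation}\label{eq:floq}
\dot{\hE}=A\hE+F(t,\hE),\qquad F(t,0)=0,\qquad|\partial_{\hE}F|\le\omega(|\hE|),
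\end{equation}
with $A$ constant. Here $\omega(s)$ has been replaced by $C\omega(Cs)+Cs$, which preserves the hypotheses.

Suppose that $A$ is not Hurwitz. An exponentially convergent solution eventually lies on the local strong stable manifold of the $C^1$ period map, which has dimension at most five. The initial errors of such solutions form a null set, and the theorem holds.

Let $A$ be Hurwitz. Let $-k$ be the largest real part of its eigenvalues, $\Pi_0$ the spectral projection for the eigenvalues with that real part, and $m$ the size of their largest Jordan block. Put $\pi(t)=(1+t)^{m-1}e^{-kt}$. For $|E_0|\le R$ with $R$ small, $|\hE(t)|\le CRe^{-kt/2}$. Both $\hE$ and $\partial\hE/\partial E_0$ solve linear equations whose matrices differ from $A$ by at most $b(t)=\omega(CRe^{-kt/2})$. In case (a),
\begin{equation}\label{eq:eps}
\epsilon(t):=(1+t)^6b(t)\to0\ \text{ as }t\to\infty,\qquad \sup_t\epsilon(t)\to0\ \text{ as }R\to0 .
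\end{equation}
Hence $(1+t)^{m-1}b(t)$ is integrable in case (a) with $m\le5$, and also in cases (b), (c). In these cases, variation of constants, the bound $|e^{A(t-s)}|\le C\pi(t)e^{ks}$ and Gronwall's inequality give
\begin{equation}\label{eq:gron}
|\hE(t)|\le C\pi(t)|E_0|,\qquad|\partial\hE(t)/\partial E_0|\le C\pi(t).
\end{equation}
Let $\Lambda$ be a matrix function with $\int_0^\infty|\Lambda|\,\omega(CR\pi)\,\pi\,\dd s<\infty$, and set
\begin{equation}\label{eq:H}
H(E_0)=E_0+\int_0^\infty\Lambda(s)F(s,\hE(s))\,\dd s,\qquad J(E_0)=H^{-1}(-H(E_0)).
\end{equation}
By \eqref{eq:gron} and dominated convergence, $H$ is $C^1$, with $H(0)=0$ and $H'(0)=I$. So $J$ is a local $C^1$ diffeomorphism with $J'(0)=-I$.

For any such $J$, the sets $\mathcal S$ and $J^{-1}(\mathcal S)$ have the same volume in $\{|E|\le R\}$, up to $o(R^6)$. The bound one half therefore follows once $\mathcal S\cap J^{-1}(\mathcal S)$ is shown to have density zero at the origin.

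\subsection{Logarithmic modulus (part (a))}

We claim that, outside a set of density zero, the solutions $E$ from $E_0$ and $E^J$ from $J(E_0)$ satisfy
\begin{equation}\label{eq:opp}
E/|E|+E^J/|E^J|\to0 .
\end{equation}
This proves (a). Indeed, if $E$ docks from astern in parallel, Lemma~\ref{lem:pose} gives times $t_j\to\infty$ at which $x/|E|$ is below a negative constant. By \eqref{eq:opp}, $E^J$ has $x>0$ at these times for large $j$, and does not dock from astern. Since $L$ and $L^{-1}$ are bounded, it suffices to prove \eqref{eq:opp} for $\hE$.

\emph{Blocks of size $m\le5$.} On the range of $\Pi_0$ write $A=-kI+S+N$, with $S$ semisimple with imaginary spectrum, $N$ nilpotent and $SN=NS$. Take $\Lambda(s)=e^{ks}e^{-Ss}\Pi_0$, which is admissible by \eqref{eq:eps}. For fixed $s$,
\[
\frac{e^{A(t-s)}}{\pi(t)}-\frac{e^{St}N^{m-1}\Lambda(s)}{(m-1)!}\to0\quad\text{as }t\to\infty,
\]
and this difference is bounded by $Ce^{ks}$ for $t\ge s$. Dominated convergence gives
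\[
\frac{\hE(t)}{\pi(t)}=\frac{e^{St}N^{m-1}\Pi_0H(E_0)}{(m-1)!}+o(1).
\]
For almost every $E_0$, $N^{m-1}\Pi_0H(E_0)\ne0$. The leading term is then bounded away from zero, and $J$ reverses its sign. This is \eqref{eq:opp}.

\emph{One block of size $m=6$.} Take $J=-I$. In a Jordan basis let $Z_j=(1+t)^{j-6}e^{kt}\hE_j$ and $s=\ln(1+t)$. With $N$ the upper shift, \eqref{eq:floq} becomes
\[
\dd Z/\dd s=\bigl(\operatorname{diag}(-5,\dots,0)+N\bigr)Z+O(\epsilon|Z|).
\]
The matrix has the null vector $n_0$ with the entries $1/(6-j)!$, and the eigenvalues $-1,\dots,-5$ on the invariant hyperplane $Z_6=0$. Let $\varrho=\|Z-Z_6n_0\|/|Z_6|$, in the Euclidean norm of an eigenbasis. Then
\[
\dd\varrho/\dd s\le-\varrho+C\epsilon\,(1+\varrho)^2 .
\]
Fix $\varrho_0\ge1$. By \eqref{eq:eps}, for $R$ small, $\varrho(0)\le\varrho_0$ implies that $\varrho\le\varrho_0$ for all time, that $Z_6$ keeps its sign, and that $\varrho\to0$. Hence $\hE/|\hE|$ tends to the direction of the first basis vector, multiplied by the sign of $Z_6(0)$. This is \eqref{eq:opp} on the symmetric cone $\varrho(0)\le\varrho_0$. The complement of the cone takes an arbitrarily small fraction of a ball as $\varrho_0\to\infty$, and the claim follows.

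\subsection{H\"older modulus (parts (b), (c))}

Let $\Pi_1$ be the spectral projection for the eigenvalues with real part above $-(1+\alpha)k$, and let $\beta<(1+\alpha)k$ exceed all their decay rates. By \eqref{eq:gron}, $F=O(\pi^{1+\alpha})$ along solutions, so $\Lambda(s)=e^{-As}\Pi_1$ is admissible. Variation of constants, from infinity for $\Pi_1\hE$ and from zero for $(I-\Pi_1)\hE$, gives
\begin{equation}\label{eq:asym}
E(t)=L(t)e^{At}h+O(e^{-\beta t}),\qquad h=\Pi_1H(E_0).
\end{equation}
Let $q_h(t)$ be the position component of $L(t)e^{At}h$. The vectors $h$ with $q_h\equiv0$ form a subspace of the range of $\Pi_1$.

\emph{The subspace is proper.} Then $q_h\not\equiv0$ for almost every $E_0$. The function $q_h$ is a finite sum of terms $t^je^{-k_lt}c_{jl}(t)$, with $k_l<\beta$ and $c_{jl}$ almost periodic. The dominant nonzero coefficient does not tend to zero, so $e^{\beta t}|q_h(t)|\to\infty$ along a sequence of times. By \eqref{eq:asym}, the positions of the solutions from $E_0$ and $J(E_0)$ have asymptotically opposite directions along this sequence. They do not both dock from astern, and the bound one half holds with no condition on $\theta$.

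\emph{The subspace is the whole range.} Then the linearization has a nonzero decaying solution with $q\equiv0$. Its heading solves \eqref{eq:crab}, and is not identically zero, since otherwise $\tu=\tv=\tr=0$. This case is therefore excluded in (c).

For (b), take $\beta$ so close to $(1+\alpha)k$ that $\beta\gamma>k$. By \eqref{eq:asym}, $\rho=O(e^{-\beta t})$. For almost every $E_0$, $\Pi_0h\ne0$, so that $\liminf e^{kt}|E|>0$ and $\rho=o(|E|)$. Lemma~\ref{lem:pose} gives $\limsup e^{kt}|\theta|>0$, whereas $e^{kt}\rho^\gamma\to0$. Hence $\theta=O(\rho^\gamma)$ holds only for a null set of small errors. \hfill$\square$

\section{Proof of Theorem \ref{thm:crab}}\label{app:crab}

\emph{The law.} Differentiating \eqref{eq:q} gives $\ddot q=e^{i\theta}\ttau_u+B(t,E)$, where $B$ is analytic in $E$, $B(t,0)=0$, and $\partial B/\partial\tr=e^{i\theta}[\,i(u_\p+X(u_\p))-v_\p]$. The first equation of \eqref{eq:crablaw} is solved by
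\[
\ttau_u=-\frac{2K\dot x+K^2x+c|\theta|^{1+\alpha}+\operatorname{Re}B}{\cos\theta}.
\]
Then $\ddot y=\operatorname{Im}B+\ttau_u\sin\theta$ is a function of $(t,E)$ with $\partial\ddot y/\partial\tr=(u_\p+X(u_\p))/\cos\theta$, which is bounded away from zero near $E=0$. So the second equation can be solved for $\ttau_r$. The only term of $\ddot y$ that need not be analytic is $-c|\theta|^{1+\alpha}\tan\theta$, whose derivative is $C^{1,\alpha}$. The law thus has the stated regularity.

\emph{Stability.} With $\phi=(x,\dot x,y,\dot y,\ddot y)$, the variables $(\phi,\theta)$ are local coordinates, uniformly in $t$, because $\dot q$ determines $(\tu,\tv)$ and $\ddot y$ then determines $\tr$. By \eqref{eq:crablaw} and \eqref{eq:crab},
\[
\dot\phi=A_K\phi+F_1(\theta),\qquad\dot\theta=-\lambda(t)\theta+d(t)^\top\phi+F_2(t,\phi,\theta).
\]
Here $A_K$ has only the eigenvalue $-K$, $d$ is bounded, and $F_1,F_2$ vanish at zero, with derivatives that tend to zero there uniformly in $t$. The linear part is a cascade of uniformly exponentially stable systems, which gives local exponential stability.

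\emph{An invariant cone.} Choose $\varepsilon>0$ and $K'$ such that $\lambda'=\sup|\lambda|+2\varepsilon$ satisfies $2\lambda'<K'<K-\varepsilon$. Choose a norm in which $e^{A_Kt}$ contracts at the rate $K'+\varepsilon$, scaled so that $|d^\top\phi|\le\varepsilon\|\phi\|/2$. The difference of two solutions with small initial errors then obeys
\[
\ddt\|\Delta\phi\|\le-(K'+\varepsilon)\|\Delta\phi\|+\varepsilon|\Delta\theta|,\qquad
|\Delta\dot\theta+\lambda\Delta\theta|\le\varepsilon(\|\Delta\phi\|+|\Delta\theta|).
\]
So the cone $\|\Delta\phi\|<|\Delta\theta|$ is forward invariant, and $|\ddt\ln|\Delta\theta||\le\lambda'$ in it. A difference that never enters the cone is $O(e^{-K't})$.

Call a solution exceptional if its difference from the zero solution never enters the cone. Two exceptional solutions cannot have equal $\phi(0)$ and different $\theta(0)$, because their difference would start in the cone and also be $O(e^{-K't})$. The exceptional initial errors form a relatively closed set, which is null by Fubini's theorem.

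\emph{Arrival.} Any other solution has $\theta\ne0$ and $|\ddt\ln|\theta||\le\lambda'$ after some time $T$. By \eqref{eq:crablaw}, $y=O(t^2e^{-Kt})$ and
\[
x(t)=O(te^{-Kt})-c\int_T^t(t-s)e^{-K(t-s)}|\theta(s)|^{1+\alpha}\,\dd s .
\]
Since $(1+\alpha)\lambda'<K$, the integral divided by $|\theta(t)|^{1+\alpha}$ is eventually between two positive constants, and both $O$-terms are $o(|\theta|^{1+\alpha})$. Hence $x<0$ eventually, $y/x\to0$, and $\rho$ has the stated order. \hfill$\square$

\section{Proof of Theorem \ref{thm:lip}}\label{app:lip}

\subsection{Closed loop and global stability}

For each $t$, the map $E\mapsto(\xi,\tu,\tv)$ is a diffeomorphism of $\R^6$ that fixes zero. It and its inverse are Lipschitz on bounded sets, uniformly in $t$. By \eqref{eq:uni}, \eqref{eq:V} and \eqref{eq:base}, $\xi$ obeys the closed system
\begin{equation}\label{eq:xi}
\begin{aligned}
\dot q_a&=\sigma Gq_a-ir_\e(1-\sigma)q_a+V(e^{is_1/w}-1)+\nu_1e^{i\theta},\\
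\dot s_1&=-Ks_1+s_2+\beta_1\nu_1,\qquad \dot s_2=-Ks_2+\nu_2,
\end{aligned}
\end{equation}
with $\beta_1(t,\xi)$ smooth in $\xi$, uniformly in $t$. Near zero, the first line is
\begin{equation}\label{eq:loc}
\dot q_a=Gq_a+is_1+\nu_1e^{i\theta}+O(|\xi||s_1|).
\end{equation}

\begin{lemma}\label{lem:glob}
Let $\nu_1,\nu_2$ be $\chi$ times Lipschitz functions of $\xi$ that vanish at zero. Suppose that a norm $W(\xi)$ satisfies $\dot W\le-c_0W$, $c_0>0$, on a ball that does not depend on $R$, for all values of $\chi$ in $[0,1]$. Then, for small $R$, the docked state is globally $\kappa$-exponentially stable.
\end{lemma}

\begin{proof}
Take $R$ so small that the support of $\chi$ lies in a sublevel set of $W$ inside the ball. Outside this invariant set, $\nu_1=\nu_2=0$. There $(s_1,s_2)$ decays exponentially and, since $V$ is bounded, $\ddt|q_a|\le-c_1\sigma|q_a|+C|s_1|$ with $c_1>0$. So $|\xi|\le C|\xi(t_0)|$ until the set is reached, and this takes a time that is bounded on bounded sets of initial states. Thereafter $W$ decays at the rate $c_0$. This is a $\kappa$-exponential estimate for $\xi$.

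By \eqref{eq:uni},
\begin{equation}\label{eq:u}
\dot{\tu}=-\frac{Y_0}{X_1}\bigl(\tu-(u_a-w)\bigr)-\frac{\tv r_\p+v_\e\tr}{X_1}.
\end{equation}
For $\Sigma^2=X_1^2\tu^2+\tv^2$, the terms in $\tu\tv r_\p$ from \eqref{eq:u} and \eqref{eq:v} cancel, and $\dot\Sigma\le-\mu\Sigma+C(|u_a-w|+|\tr|)$. The forcing is $O(|\xi|)$ on bounded sets, so the estimate extends to $(\tu,\tv)$, and hence to $E$.
\end{proof}

For $\nu_1=\nu_2=0$ the lemma applies, since the linear part of \eqref{eq:xi} is constant and Hurwitz.

Under \eqref{eq:liplaw}, and apart from $\nu_1$, the linear part of the equation of $\zeta$ has only the eigenvalue $-K$. Fix $K_0\in(2k,K)$ and a norm $\|\zeta\|\ge|\zeta|$ in which this part contracts at a rate above $K_0$. For small $\varepsilon$, and on a ball whose radius depends on $\varepsilon$, \eqref{eq:xi} and \eqref{eq:loc} give, for upper right derivatives,
\begin{equation}\label{eq:two}
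\ddt\|\zeta\|\le-K_0\|\zeta\|+C_1x_a^+,\qquad \ddt|x_a|\le-k|x_a|+2\varepsilon\|\zeta\|,
\end{equation}
with $C_1$ independent of $\varepsilon$. Let $b=k/(2C_1)$ and $\varepsilon\le bK_0/4$. Then $W=|x_a|+b\|\zeta\|$ has $\dot W\le-kW/2$, and Lemma~\ref{lem:glob} gives the stability claim.

\subsection{Arrival}

Let $\Omega=\{W<W_0\}$ be so small that, on it, $\chi=1$, $\cos\theta\ge3/4$, and the remainder in \eqref{eq:loc} is at most $\varepsilon|\zeta|/4$. Every solution enters $\Omega$ and stays there, with
\begin{equation}\label{eq:xa}
\dot x_a\le-kx_a-\tfrac32Kx_a^+-\tfrac12\varepsilon|\zeta| .
\end{equation}

\emph{Solutions that stay ahead form a null set.} If $x_a>0$ for all large $t$, integration of \eqref{eq:xa} gives $\int^\infty e^{3Kt/2}|\xi|\,\dd t<\infty$. Since $|\dot\xi|\le C|\xi|$, this implies $\xi=O(e^{-3Kt/2})$. For integers $T,j$, consider the states in $\Omega$ at time $T$ whose solutions satisfy $|\xi(t)|\le je^{-3Kt/2}$ for $t\ge T$. Their image in $\R^4$ at time $t$ has volume $O(e^{-6Kt})$.

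On the other hand, the Lipschitz field \eqref{eq:xi} has, almost everywhere in $\Omega$, a divergence of at least $-k-5K-C(\varepsilon+W_0)$. This exceeds $-23K/4$ for small $\varepsilon$ and $W_0$, since $k<K/2$. By Liouville's formula the set is null. The flow is locally bi-Lipschitz, so the corresponding initial states, for all $T$ and $j$, form a null set.

\emph{All other solutions with $\xi\ne0$ arrive from astern.} Such a solution has $x_a\le0$ at some time in $\Omega$. By \eqref{eq:xa}, $e^{kt}x_a$ is nonincreasing, and is negative after that time. Reaching $\Omega\cap\{x_a<0\}$ is an open condition on the initial error. By \eqref{eq:two}, $\zeta=O(e^{-K_0t})$. Since $|\ddt(e^{kt}x_a)|\le2\varepsilon e^{kt}|\zeta|$, the function $e^{kt}x_a$ has a finite negative limit. Hence $e^{kt}\rho_a$ has a positive limit, and $|\zeta|/\rho_a^2\to0$ exponentially. This gives the first limit in \eqref{eq:orders}. The second follows from $V=w+k\rho_a-ir_\e\rho_a+O(|\zeta|)$, which yields
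\[
\theta=\arg V+\frac{s_1}{w}=-\kappa_\e\rho_a+\frac{k\kappa_\e}{w}\rho_a^2+O(\rho_a^3+|\zeta|).
\]

\emph{The hull on a steady straight course.} Here $\arg V=O(|y_a|)$, and $\theta$ and $\tr$ are $O(|\zeta|)$ once $x_a<0$. As $k<-Y_0$, \eqref{eq:v} gives $\tv=o(\rho_a)$. Also $(u_a-w)/\rho_a\to k$. With $\mu_1=Y_0/X_1>k$, \eqref{eq:u} gives $\tu/\rho_a\to k\mu_1/(\mu_1-k)$. By \eqref{eq:qa}, $q/\rho_a\to-\mu_1/(\mu_1-k)$. Thus $\delta\to0$ and $\theta=o(\rho)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:c1}}\label{app:c1}

\subsection{A Jordan block with a one-sided perturbation}

\begin{lemma}\label{lem:jordan}
Let $n$ be even, $k>0$, $N$ the upper shift on $\R^n$, and $b_n$ the last unit vector. There is $c_n>0$ such that, for $c>c_nk^n$ in \eqref{eq:g}, every nowhere vanishing solution of
\begin{equation}\label{eq:jordan}
\dot z=(N-kI)z-g_n(z_1)\,b_n+O(|z|^2)
\end{equation}
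that tends to zero satisfies $z/|z|\to(-1,0,\dots,0)$.
\end{lemma}

\begin{proof}
Let $\Xi=-e^{kt}z$ and $\Gamma=e^{kt}g_n(z_1)\ge0$. Then $\dot\Xi=N\Xi+\Gamma b_n+\Delta$, where $\Gamma$ and $\Delta$ are $o(|\Xi|)$. Since $N$ has arbitrarily small norm in suitable bases, $\ln|\Xi(t)|=o(t)$. Hence $\Delta=O(e^{-kt}|\Xi|^2)=O(e^{-kt/2})$. Set
\[
Z(t)=\Xi(t)+\int_t^\infty e^{N(t-s)}\Delta(s)\,\dd s=\Xi(t)+O(e^{-kt/2}).
\]
Then $\ln|Z|=o(t)$, and $\varphi=Z_1$ satisfies $Z_j=\varphi^{(j-1)}$ and $\varphi^{(n)}=\Gamma\ge0$. So $\varphi^{(n-1)},\dots,\varphi$ are, in turn, eventually monotone. In particular, either $\varphi\ge0$ eventually or $\varphi<0$ eventually. For large $t$,
\begin{equation}\label{eq:Gam}
0\le\Gamma\le(-\varphi)^++O(e^{-kt/2}).
\end{equation}

\emph{The case $\varphi\ge0$.} By \eqref{eq:Gam}, $Z$ differs by $O(e^{-kt/2})$ from the vector of derivatives of a polynomial. The polynomial is nonzero because $\ln|Z|=o(t)$, and its leading coefficient is positive because $\varphi\ge0$. Hence $Z/|Z|=(1,0,\dots,0)+O(1/t)$, which is the assertion.

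\emph{The case $\varphi<0$ does not occur.} Let $U=-\varphi>0$. On any unit interval $I$ that contains $t$, the interpolation inequality for derivatives gives $|Z(t)|\le C\sup_I(U+\Gamma)$. Since $U$ is monotone, $I$ can be chosen so that $\sup_IU=U(t)$. With \eqref{eq:Gam}, $U\le|Z|\le CU+O(e^{-kt/2})$, so $\ln U=o(t)$. Therefore $z_1=e^{-kt}U(1+o(1))$ and $|\ln z_1|=kt(1+o(1))$. For large $t$,
\begin{equation}\label{eq:euler}
U^{(n)}=-\frac{c\,(1+o(1))}{(kt)^n}\,U\le-\frac{c_n}{t^n}\,U .
\end{equation}
Let $\psi(s)=((s-1)(2-s))^n$. Since $n$ is even, $\psi^{(n)}(1)=\psi^{(n)}(2)=n!$. As $\psi>0$ on $(1,2)$, we can fix $c_n$ such that $\Psi=\psi^{(n)}+c_ns^{-n}\psi>0$ on $[1,2]$. Multiply \eqref{eq:euler} by $\psi(t/T)$, with $T$ large, and integrate by parts $n$ times over $[T,2T]$. The boundary terms vanish, and we obtain $\int_T^{2T}U(t)\Psi(t/T)\,\dd t\le0$, a contradiction.
\end{proof}

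\subsection{Maneuvering leader (part (b))}

By \eqref{eq:xi} and \eqref{eq:loc}, $z=(x_a,ky_a,ks_1,ks_2)$ obeys \eqref{eq:jordan} near zero, with $n=4$. Since $g_4(x)=o(|x|)$, a quadratic Lyapunov function of $N-kI$ supplies the norm required in Lemma~\ref{lem:glob}. If $\rho_a(0)>0$, then $z$ never vanishes, by uniqueness. Lemma~\ref{lem:jordan} gives $x_a<0$ eventually and $\zeta=o(|x_a|)$. Hence $\delta_a\to0$ and $|\theta|\le C|\xi|=O(\rho_a)$.

\subsection{Steady straight course (part (a))}

\emph{Local law.} The linearization of \eqref{eq:model} has $\dot x=\tu$, $\dot y=u_\e\theta+\tv$ and $\dot{\tv}=Y_0\tv+X(u_\e)\tr$. The functions
\[
p_2=\frac{\tv}{X(u_\e)},\qquad p_1=\frac{p_2-\theta}{Y_0},\qquad p_0=\frac{Dp_1-y}{u_\e Y_0},\qquad p_3=\tr+Y_0p_2
\]
are linear coordinates for $(y,\theta,\tv,\tr)$. Along the linearization, $\dot p_j=p_{j+1}$ for $j\le2$, and $\dot p_3=\ttau_r+Y_0p_3$. Let $\ttau^1$ be the law
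\[
\begin{aligned}
\ttau_u&=-2k\tu-k^2x+p_0,\\
\ttau_r&=-(Y_0+4k)p_3-6k^2p_2-4k^3p_1-k^4p_0-g_6(x),
\end{aligned}
\]
with $k>0$ and $c>c_6k^6$. It is $C^1$ with modulus $O(|\ln s|^{-6})$. On the linearized plant it gives $(\ddt+k)^2x=p_0$ and $(\ddt+k)^4p_0=-g_6(x)$. The linear functions $z_j=(\ddt+k)^{j-1}x$, $j=1,\dots,6$, computed on the linearized plant, are coordinates in which the nonlinear closed loop is \eqref{eq:jordan} with $n=6$. On the $z_1$-axis all $p_j$ vanish, so $y=\theta=0$ there. By Lemma~\ref{lem:jordan}, every nonzero solution that tends to zero has $x<0$ eventually and $|y|+|\theta|=o(|x|)$. It converges exponentially, because $N-kI$ is Hurwitz, and so docks from astern in parallel.

\emph{Global law.} Let $\ttau^0$ be the smooth law \eqref{eq:base} with $\nu_1=\nu_2=0$. Write the plant as $\dot E=A_0E+B_0\ttau+O(|E|^2)$, and let $F_j$ be the Jacobian of $\ttau^j$ at zero. Both matrices $A_0+B_0F_j$ are Hurwitz. Let $Q_j>0$ solve
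\begin{equation}\label{eq:lyap}
(A_0+B_0F_j)Q_j+Q_j(A_0+B_0F_j)^\top=-I,\qquad j=0,1 .
\end{equation}
For $s\in[0,1]$, the matrices $Q_s=(1-s)Q_0+sQ_1$ and $F_s=((1-s)F_0Q_0+sF_1Q_1)Q_s^{-1}$ satisfy \eqref{eq:lyap} as well. Let $s(E)=\chi_0(\varepsilon\ln(|E|/R))$, where $\chi_0:\R\to[0,1]$ is smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Then $|\nabla s|\le C\varepsilon/|E|$. Apply
\[
\ttau=F_sE+(1-s)(\ttau^0-F_0E)+s(\ttau^1-F_1E).
\]
This law is $C^1$, equals $\ttau^1$ near zero, and equals $\ttau^0$ for $|E|\ge R$. For $W=E^\top Q_{s(E)}^{-1}E$,
\[
\dot W=-|Q_s^{-1}E|^2+O(\varepsilon|E|^2)+o(|E|^2),
\]
uniformly in $R$. For small $\varepsilon$, $W$ therefore decays exponentially on a ball that does not depend on $R$. Take $R$ so small that $\{|E|\le R\}$ lies in a sublevel set of $W$ inside that ball. Outside this set the law is $\ttau^0$, which by Lemma~\ref{lem:glob} brings every solution to the set, uniformly on bounded sets. The docked state is thus globally $\kappa$-exponentially stable. A nonzero solution never vanishes and is eventually governed by $\ttau^1$, so it docks from astern in parallel. \hfill$\square$

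\end{document}
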